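\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Pcal}{\mathcal P_2}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Bop}{\mathsf B}
\newcommand{\Kop}{\mathsf K}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\avg}{avg}

\title{A Wasserstein Trust-Region Method with Optimal $O(\varepsilon^{-7/4})$ Iteration Complexity for Potential-Interaction Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

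\begin{document}
\maketitle

\begin{abstract}
The Wasserstein trust-region method of Wan, Gao, Duan, and Sun finds an $\varepsilon$-stationary measure of a nonconvex potential-interaction energy in $O(\varepsilon^{-2})$ iterations, whatever the number $N$ of particles. Gradient descent has the same bound. We determine how much curvature information can gain. Suppose that the Hessians are also Lipschitz, and that either the potential is quadratically coercive or the potential and the kernel are bounded. We give a monotone trust-region method that needs $O(\varepsilon^{-7/4})$ iterations and $O(\varepsilon^{-15/8})$ Hessian-vector products, with constants independent of $N$ and of the dimension. The exponent $7/4$ is optimal among all methods, randomized or not, whose step lengths are bounded in advance. Such methods therefore cannot attain the Hilbert-space rate $\varepsilon^{-3/2}$. More generally, with $p$ Lipschitz derivatives and $q=(p+1)/p$, their optimal iteration count for reducing the $L^r$ norm of the force to $\varepsilon$ is $\Theta(\varepsilon^{-q}\min\{N,\varepsilon^{-1}\}^{1-q/r})$ for every $2\le r\le\infty$. If distant particles may be merged, $O(\varepsilon^{-q})$ iterations suffice for $r=2$.
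\end{abstract}

\section{Introduction}
\label{sec:intro}

Equilibria of soft particles, steady swarms, and kernel quadrature rules can all be described as stationary points of an energy
\begin{equation}
\label{eq:energy}
\Fcal(\rho)=\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y),\qquad\rho\in\Pcal(\R^d),
\end{equation}
with a potential $V$ and an even kernel $W$. In computations $\rho$ is the empirical measure of $N$ particles, and a solver stops when the root-mean-square force is at most $\varepsilon$. Since $N$ is a discretization parameter, one wants iteration bounds that remain valid as $N\to\infty$.

Wan, Gao, Duan, and Sun \cite{WGDS} obtained such a bound for a trust-region method that transports the measure along a displacement field. When $V$ and $W$ are bounded below and have bounded Hessians, their method decreases the energy monotonically and reaches the tolerance in $O(\varepsilon^{-2})$ iterations. The proof uses only the Cauchy decrease, so the bound does not benefit from the Hessian. This paper finds the best exponent that a trust-region method can achieve uniformly in $N$ when the Hessians are Lipschitz.

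In Euclidean space, Lipschitz Hessians allow the rate $\varepsilon^{-3/2}$. It is attained by cubic regularization \cite{NP} and, up to a logarithm, by trust-region Newton-CG with a shifted model \cite{CRRW}. Models of order $p$ give $\varepsilon^{-(p+1)/p}$ \cite{Birgin}, and these rates are optimal \cite{CDHS}. For \eqref{eq:energy}, however, the cubic remainder is controlled by the $L^3$ norm of the displacement and not by its $L^2$ norm. The Banach-space theory of Gratton, Jerad, and Toint \cite{GJT} accordingly gives the rate $\varepsilon^{-3/2}$ for the $L^{3/2}$ norm of the force. Converting to the $L^2$ norm gives $N^{1/4}\varepsilon^{-3/2}$, which is not uniform in $N$.

In Wasserstein space, Yamamoto, Kim, and Suzuki \cite{YKS} and Lascu and Suzuki \cite{LS} study second-order stationarity, and the bound in \cite{LS} depends on the gradient tolerance as $\widetilde O(\varepsilon^{-3/2})$. Both papers assume that, near stationarity, the multiplication part of the Hessian is bounded by a multiple of the gradient norm. For \eqref{eq:energy} this forces $\nabla^2V+\nabla^2W*\rho$ to vanish on the support of a stationary measure, which already fails for $V(x)=|x|^2/2$ and $W=0$. We make no such assumption.

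The obstacle is that a set of small mass can carry most of the gradient norm. An $L^2$ trust region lets such a set move too far, while short moves of a small mass lower the energy very little. We therefore use two radii, one in $L^2$ and one pointwise, and we postpone the treatment of an exceptional set of mass $O(\varepsilon)$. That set is later relaxed in the frozen field of the current measure, which it is too light to disturb much. This resembles the smoothing step that bridges two norms in optimal control \cite{KS}.

Assume that the derivatives of $V$ and $W$ of orders $1,\dots,p$ are Lipschitz, and that either $V$ is quadratically coercive or $V$ and $W$ are bounded. Every model in the experiments of \cite{WGDS} has these properties for all $p$. Our results are the following.

\begin{itemize}
\item \textbf{A faster trust-region method.}
For $p=2$ and any $\rho_0\in\Pcal$, the method is monotone and reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-7/4})$ iterations, using $O(\varepsilon^{-15/8})$ Hessian-vector products in total. At the same time, the largest force is at most $\sqrt\varepsilon$ (Theorem~\ref{thm:main}).

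\item \textbf{All orders and stronger norms.}
For $N$ particles, $p\ge1$, and $2\le r\le\infty$, the $L^r$ norm of the force is reduced to $\varepsilon$ in $O(\Kcal_{p,r})$ iterations (Theorem~\ref{thm:general}), where
\begin{equation}
\label{eq:rate}
\Kcal_{p,r}:=\varepsilon^{-q}\min\{N,\varepsilon^{-1}\}^{1-q/r},\qquad q:=\frac{p+1}{p}.
\end{equation}
Uniformly in $N$, the exponent is $\frac32+\frac1{2p}$ for the root-mean-square force and $2+\frac1p$ for the maximum force.

\item \textbf{Matching lower bounds.}
Every method whose step lengths are bounded in advance needs $\Omega(\Kcal_{p,r})$ iterations on some bounded energy in high dimension (Theorem~\ref{thm:lower}). This covers the method of \cite{WGDS} with any model, subsolver, and acceptance test. In particular, the complexity for $p=r=2$ is $\Theta(\min\{N^{1/4}\varepsilon^{-3/2},\varepsilon^{-7/4}\})$.

\item \textbf{The effect of long steps.}
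A variant that merges atoms, however distant, reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-q})$ iterations uniformly in $N$, with no coercivity or boundedness condition (Theorem~\ref{thm:merge}). The price is a coarser measure.
\end{itemize}

Section~\ref{sec:method} describes the method, Section~\ref{sec:global} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:discussion} lists open questions. Appendix~\ref{app:cg} analyzes the subsolver.

\section{The two-radius Wasserstein trust-region method}
\label{sec:method}

\subsection{Problem}

Put $U_\rho:=V+W*\rho$. The Wasserstein gradient of $\Fcal$ at $\rho$ is $g_\rho:=\nabla U_\rho$. We write $\|\cdot\|_{r,\rho}$ for the norm of $L^r(\rho)$, and $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. Given $\rho_0\in\Pcal$ and $\varepsilon\in(0,1]$, we seek $\nu$ with $\Fcal(\nu)\le\Fcal(\rho_0)$ and $\|g_\nu\|_\nu\le\varepsilon$. The initial gap is $\Gamma:=\Fcal(\rho_0)-\inf\Fcal$.

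\subsection{Preliminaries}

We keep the update $R_\rho(s):=(\id+s)_\#\rho$ and the Hessian operator $\Bop_\rho$ of \cite{WGDS}. As in \cite{YKS,LS}, we separate its multiplication part from its integral part:
\[
\Bop_\rho s=\nabla^2U_\rho\,s+\Kop_\rho s,\qquad(\Kop_\rho s)(x):=-\int\nabla^2W(x-y)s(y)\,d\rho(y).
\]
With the one-particle model $Q_x(z):=g_\rho(x)\cdot z+\frac12z^\top\nabla^2U_\rho(x)z$, the predicted change of energy is
\begin{equation}
\label{eq:model}
Q(s):=\langle g_\rho,s\rangle_\rho+\tfrac12\langle s,\Bop_\rho s\rangle_\rho=\int Q_x(s(x))\,d\rho(x)+\tfrac12\langle s,\Kop_\rho s\rangle_\rho.
\end{equation}

The method has one parameter $\sigma\in(0,\frac14]$. Its pointwise radius is $\sigma$ and its $L^2$ radius is $\sigma^3$. The \emph{unstable set} of $\rho$ is
\[
A_\rho:=\Bigl\{x:\ \rho(\{x\})\le\sigma^4,\ \min_{|z|=\sigma}Q_x(z)<-\sigma^3\Bigr\}.
\]
If $\rho(A_\rho)\ge\sigma^4$, then $A_\rho$ has a Borel subset with mass in $[\sigma^4,2\sigma^4]$. Indeed, for a Borel injection $\iota:\R^d\to\R$, the function $t\mapsto\rho(A_\rho\cap\{\iota\le t\})$ has jumps of at most $\sigma^4$. All pointwise minimizations below are of jointly continuous functions over compact sets, and we always choose minimizers that are Borel functions of the point.

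\subsection{Trust-region algorithm}

We first define the \emph{relaxation} of a measure $\rho$, of order $p$ and radius $\sigma$. Freeze $U=U_\rho$ and let $E:=\{|g_\rho|>6\sigma^p\}$. Set $y_0(x):=x$, except that in the coercive case of Assumption~\ref{ass:confine} below we set $y_0(x):=0$ when $U(x)>U(0)+1$. For $x\in E$, start from $y=y_0(x)$ and repeat
\begin{equation}
\label{eq:sweep}
z\in\operatorname*{arg\,min}_{|z|\le\sigma}\Bigl\{\sum_{j=1}^p\frac1{j!}\nabla^jU(y)[z]^j+2\sigma^{p-1}|z|^2\Bigr\},\qquad y\gets y+z,
\end{equation}
until a step with $|z|<\sigma$ has been taken. Call the final point $T(x)$, and put $T(x):=x$ outside $E$. The relaxed measure is $T_\#\rho$. All points of $E$ move in parallel, and one round of \eqref{eq:sweep} is a \emph{sweep}.

Algorithm~\ref{alg:main} uses the relaxation with $p=2$. The shift of the Hessian in its collective step is borrowed from \cite{CRRW}. No ratio test is needed, because no step increases the energy.

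\begin{algorithm}[ht]
\caption{The two-radius Wasserstein trust-region method}
\label{alg:main}
\begin{algorithmic}[1]
\Require $\rho=\rho_0$, $\sigma\in(0,\frac14]$
\Loop
\State $A\gets A_\rho$
\If{$\rho(A)\ge\sigma^4$} \Comment{particle step}
\State choose $A'\subset A$ with $\sigma^4\le\rho(A')\le2\sigma^4$
\State let $s(x)$ minimize $Q_x$ on $\{|z|=\sigma\}$ for $x\in A'$, and $s=0$ elsewhere
\State $\rho\gets R_\rho(s)$
\Else \Comment{collective step}
\State let $P$ be multiplication by $\mathbf 1_{A^c}$, and $H:=P\Bop_\rho+4\sigma I$ on the range of $P$
\State $z\gets$ output of Appendix~\ref{app:cg} for $H$, $b=Pg_\rho$, $\Delta=\sigma^3$, $J=\lceil\sqrt{3/\sigma}\,\rceil$
\State $\zeta\gets\|z\|_\rho$; \ $s\gets z\mathbf 1_{\{|z|\le\sigma\}}$; \ $\rho\gets R_\rho(s)$
\If{$\zeta<\sigma^3$}
\State $\nu\gets$ relaxation of $\rho$, of order $2$ and radius $\sigma$
\State \textbf{if} $\Fcal(\rho)-\Fcal(\nu)\le\sigma^4$ \textbf{then return} $\nu$ \textbf{else} $\rho\gets\nu$
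\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

We count every round of evaluations as an iteration. A particle step or a collective step is one iteration. A relaxation is charged one iteration per sweep, and two more for finding its starting points and its final energy. For $N$ particles in a fixed dimension, an iteration takes $O(N^2)$ operations, apart from products with $\Bop_\rho$ and one $d$-dimensional subproblem per particle.

\section{Global convergence}
\label{sec:global}

We first show that the pointwise radius makes the model accurate in $L^2$. Each step then either lowers the energy by a multiple of $\sigma^7$ or makes the gradient small outside a set of mass $O(\sigma^4)$. In the second case, the relaxation either ends the run or lowers the energy by enough to pay for its sweeps. The last two subsections treat higher-order models and the merging variant.

\subsection{Assumptions and preparatory estimates}

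\begin{assumption}[Smoothness of order $p$]
\label{ass:smooth}
The functions $V,W\in C^p(\R^d)$ are bounded below, $W$ is even, and $\nabla^jV$ and $\nabla^jW$ are $1$-Lipschitz in operator norm for $1\le j\le p$.
\end{assumption}

The value $1$ is a normalization, obtained by dividing $\Fcal$ and $\varepsilon$ by the largest Lipschitz constant. For $p=2$ this is the class of \cite{WGDS} with Lipschitz Hessians.

\begin{assumption}[Confinement]
\label{ass:confine}
For some $c_0>0$ and $C_0\ge1$, one of the following holds.
\begin{enumerate}
\item[(a)] Coercive case: $V(x)\ge V(0)+c_0|x|^2-C_0$ and $W(x)\ge W(0)-C_0$ for all $x$.
\item[(b)] Bounded case: $|V|\le C_0$ and $|W|\le C_0$.
\end{enumerate}
\end{assumption}

Case (a) is the coercivity condition of \cite{WGDS} and includes the trapped Gaussian core model. Case (b) includes the maximum mean discrepancy with Gaussian kernels. Remark~\ref{rem:needed} shows that some condition of this kind is necessary. Set $\dd(x,y):=|x-y|$ in case (a) and $\dd(x,y):=\min\{|x-y|,4\sqrt{C_0}\}$ in case (b).

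\begin{proposition}[Model errors for bounded displacements]
\label{prop:model}
Let Assumption~\ref{ass:smooth} hold with $p=2$. Then $|\Kop_\rho s|\le\|s\|_{1,\rho}$ pointwise and $\|\Bop_\rho\|\le2$. If $|s|\le\sigma$ and $\rho^+=R_\rho(s)$, then
\begin{align}
|\Fcal(\rho^+)-\Fcal(\rho)-Q(s)|&\le\tfrac12\sigma\|s\|_\rho^2,\label{eq:value-error}\\
\|g_{\rho^+}\circ(\id+s)-g_\rho-\Bop_\rho s\|_\rho&\le2\sigma\|s\|_\rho.\label{eq:grad-error}
\end{align}
\end{proposition}

\begin{proof}
The first claim follows from $\|\nabla^2W\|\le1$. Let $\tilde s(x,y):=s(x)-s(y)$, so that $\iint|\tilde s|^2\,d\rho\,d\rho\le2\|s\|_\rho^2$. The operator $\Bop_\rho$ is self-adjoint with quadratic form $\int s^\top\nabla^2Vs+\frac12\iint\tilde s^\top\nabla^2W\tilde s$, which gives $\|\Bop_\rho\|\le2$ as in \cite{WGDS}.

If $|s|\le\sigma$, then $|\tilde s|\le2\sigma$. By Taylor's theorem, the left side of \eqref{eq:value-error} is at most
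\[
\tfrac16\int|s|^3+\tfrac1{12}\iint|\tilde s|^3\le(\tfrac16+\tfrac13)\sigma\|s\|_\rho^2.
\]
The field in \eqref{eq:grad-error} is bounded at $x$ by
\[
\tfrac12|s(x)|^2+\tfrac12\int|\tilde s(x,y)|^2\,d\rho(y)\le\tfrac\sigma2|s(x)|+\sigma\int|\tilde s(x,y)|\,d\rho(y).
\]
By Jensen's inequality, its norm is at most $(\frac12+\sqrt2)\sigma\|s\|_\rho$.
\end{proof}

\begin{lemma}[Uniform control of the frozen potential]
\label{lem:confine}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:confine},
\begin{align}
|\nabla W(x-y')-\nabla W(x-y)|&\le\dd(y,y'),\label{eq:first-diff}\\
|W(x'-y')-W(x'-y)-W(x-y')+W(x-y)|&\le\dd(x,x')\,\dd(y,y').\label{eq:second-diff}
\end{align}
Moreover, there is $D\ge1$, depending only on $c_0$, $C_0$, and $\Gamma$, with the following property. If $\Fcal(\rho)\le\Fcal(\rho_0)$, $U=U_\rho$, and $U(y)\le U(y_0(x))$, then
\begin{equation}
\label{eq:D}
U(y_0(x))-\inf U\le D,\qquad\dd(x,y)^2\le D\bigl(1+U(x)-U(y)\bigr).
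\end{equation}
\end{lemma}

\begin{proof}
In case (b), $-C_0\le W(x-\nabla W(x))\le C_0-\frac12|\nabla W(x)|^2$, so $|\nabla W|\le2\sqrt{C_0}$. With the Lipschitz bound, this gives \eqref{eq:first-diff} in both cases. Integrating \eqref{eq:first-diff} along a segment bounds the left side of \eqref{eq:second-diff} by $|x-x'|\,\dd(y,y')$, and symmetrically by $\dd(x,x')\,|y-y'|$. This proves \eqref{eq:second-diff} unless both distances are truncated, and then the bound $4C_0$ suffices.

In case (b), \eqref{eq:D} holds with $D=16C_0$. In case (a), subtract constants so that $V(0)=W(0)=0$. Then $\inf\Fcal\le\Fcal(\delta_0)=0$, so $\Fcal(\rho)\le\Gamma$ and $c_0\int|x|^2\,d\rho\le\Gamma+2C_0$. Since $\nabla W(0)=0$, we have $U(0)\le\frac12\int|x|^2\,d\rho$. Consequently
\[
U(x)\ge c_0|x|^2-2C_0\ge U(0)+c_0|x|^2-C_1,\qquad C_1:=2C_0+\frac{\Gamma+2C_0}{2c_0}.
\]
From $U(y)\le U(y_0(x))\le U(0)+1$ we get $U(y_0(x))-\inf U\le1+C_1$, $c_0|y|^2\le1+C_1$, and $c_0|x|^2\le1+C_1+U(x)-U(y)$. As $U(y)\le U(x)$, we may take $D=(1+C_1)\max\{1,4/c_0\}$.
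\end{proof}

\begin{lemma}[Relaxation of a light set]
\label{lem:relax}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:confine} hold, and let $\Fcal(\rho)\le\Fcal(\rho_0)$ and $0<\sigma\le1$. Put $\gamma:=6\sigma^p$ and $E:=\{|g_\rho|>\gamma\}$, and suppose that $3D\rho(E)\le\sigma^p$. Then the relaxation takes at most $D\sigma^{-(p+1)}+1$ sweeps. Its output $\nu$ satisfies $\Fcal(\nu)\le\Fcal(\rho)$ and, for $1\le r\le\infty$,
\begin{equation}
\label{eq:relax}
\|g_\nu\|_{r,\nu}\le\bigl\|\min\{|g_\rho|,\gamma\}\bigr\|_{r,\rho}+D\bigl(\rho(E)+\Fcal(\rho)-\Fcal(\nu)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{One particle.} The tensor $\nabla^pU$ is $2$-Lipschitz, so the Taylor error in \eqref{eq:sweep} is at most $\sigma^{p-1}|z|^2$. Comparison with $z=0$ shows that each step lowers $U$ by at least $\sigma^{p-1}|z|^2$. By \eqref{eq:D}, there are at most $D\sigma^{-(p+1)}$ steps of length $\sigma$. The last step is an interior minimizer, so after it $|\nabla U|\le4\sigma^p+2\sigma^p=\gamma$. Hence
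\begin{equation}
\label{eq:frozen-force}
|g_\rho\circ T|\le\min\{|g_\rho|,\gamma\}.
\end{equation}
Also $\nu\in\Pcal$, because $|T-y_0|$ is bounded.

\emph{Displacement and gain.} For $x\in E$, write $G:=U(x)-U(T(x))\ge0$ and $\dd:=\dd(x,T(x))$. We claim that $\dd^2\le3D\sigma^{-p}G$. If $G\ge1$, then \eqref{eq:D} gives $\dd^2\le2DG$. If $G<1$, then $y_0(x)=x$ and $\dd\le\sqrt{2D}$. Let $n$ be the number of steps of length $\sigma$. For $n=0$ we have $\dd^2\le\sigma^{1-p}G$. For $n\ge1$ we have $\dd\le2n\sigma\le2\sigma^{-p}G$, and so $\dd^2\le2\sqrt{2D}\,\sigma^{-p}G$. The claim follows.

\emph{Energy.} Expanding \eqref{eq:energy} gives the identity
\[
\Fcal(\nu)-\Fcal(\rho)=-\int_EG\,d\rho+\frac12\iint\bigl[W(Tx-Ty)-W(Tx-y)-W(x-Ty)+W(x-y)\bigr]\,d\rho\,d\rho.
\]
By \eqref{eq:second-diff} and the claim, the last term is at most
\[
\frac12\Bigl(\int_E\dd\,d\rho\Bigr)^2\le\frac12\rho(E)\int_E\dd^2\,d\rho\le\frac12\int_EG\,d\rho.
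\]
Thus $\Fcal(\rho)-\Fcal(\nu)\ge\frac12\int_EG\,d\rho\ge0$.

\emph{Field.} By \eqref{eq:D}, $\dd\le D(1+G/2)$. With \eqref{eq:first-diff}, this gives
\[
\sup|g_\nu-g_\rho|\le\int_E\dd\,d\rho\le D\bigl(\rho(E)+\Fcal(\rho)-\Fcal(\nu)\bigr).
\]
Since $\|g_\nu\|_{r,\nu}=\|g_\nu\circ T\|_{r,\rho}$, combining this with \eqref{eq:frozen-force} proves \eqref{eq:relax}.
\end{proof}

\subsection{Iteration complexity}

\begin{theorem}[Iteration complexity]
\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:confine} hold with $p=2$, and let $\rho_0\in\Pcal$ and $\varepsilon\in(0,1]$. With $\sigma=\varepsilon^{1/4}/(4\sqrt D)$, Algorithm~\ref{alg:main} never increases the energy and stops after
\begin{equation}
\label{eq:count}
K_\varepsilon\le4\Gamma\sigma^{-7}+(\Gamma\sigma^{-4}+1)(D\sigma^{-3}+4)=O(\varepsilon^{-7/4})
\end{equation}
iterations and $O(\varepsilon^{-15/8})$ products with the Hessian operator. Its output satisfies
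\[
\|g_\nu\|_\nu\le\varepsilon,\qquad\|g_\nu\|_{\infty,\nu}\le\sqrt\varepsilon.
\]
The implied constants depend only on $c_0$, $C_0$, and $\Gamma$.
\end{theorem}

\begin{proof}
We estimate the decrease for each kind of step, then examine a collective step that ends inside the $L^2$ ball, and finally count. Let $\rho$ and $\rho^+=R_\rho(s)$ be the measures before and after a step. Unmarked norms are those of $L^2(\rho)$.

\emph{Particle steps.} On $A'$ we have $Q_x(s(x))\le-\sigma|s(x)|^2$. Also $\langle s,\Kop_\rho s\rangle_\rho\le\|s\|_{1,\rho}^2\le2\sigma^4\|s\|^2$ and $\|s\|^2\ge\sigma^6$. By \eqref{eq:model} and \eqref{eq:value-error},
\begin{equation}
\label{eq:particle}
\Fcal(\rho^+)-\Fcal(\rho)\le\bigl(-\sigma+\sigma^4+\tfrac12\sigma\bigr)\|s\|^2\le-\tfrac14\sigma^7.
\end{equation}

\emph{Collective steps.} Since $\|H\|\le3$, Proposition~\ref{prop:cg} gives $\|z\|\le\sigma^3$ and $Q(z)\le-2\sigma\|z\|^2$. If $\|z\|<\sigma^3$, it also gives $\|Pg_\rho+Hz\|\le\sigma^4$. Let $S:=\{|z|>\sigma\}$, and let $e:=z\mathbf 1_S=z-s$ be the discarded part. The inequalities of Markov and Cauchy--Schwarz give
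\[
\rho(S)\le\sigma^4,\qquad\|e\|_{1,\rho}\le\sigma^2\|z\|.
\]

A point $x\in S$ has mass at most $\sigma^4$ and does not belong to $A$, so $Q_x\ge-\sigma^3$ on the sphere of radius $\sigma$. Write $z(x)=tv$ with $|v|=\sigma$ and $t\ge1$, and $Q_x(tv)=at+bt^2$. Testing with $\pm v$ gives $b-|a|\ge-\sigma^3$. Therefore
\[
Q_x(z(x))\ge t^2(b-|a|)\ge-\sigma|z(x)|^2.
\]
It follows from \eqref{eq:model} that
\[
Q(s)=Q(z)-\int_SQ_x(z(x))\,d\rho-\tfrac12\langle e,\Kop_\rho(z+s)\rangle_\rho\le(-2\sigma+\sigma+\sigma^2)\|z\|^2.
\]
Since $|s|\le\sigma\le\frac14$, estimate \eqref{eq:value-error} yields
\begin{equation}
\label{eq:collective}
\Fcal(\rho^+)-\Fcal(\rho)\le-\tfrac14\sigma\|z\|^2.
\end{equation}
When $\|z\|=\sigma^3$, the decrease is again at least $\frac14\sigma^7$.

\emph{Interior steps.} Suppose that $\|z\|<\sigma^3$. Outside $A\cup S$ we have
\[
g_\rho+\Bop_\rho s=(Pg_\rho+Hz)-4\sigma z-\Kop_\rho e.
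\]
By \eqref{eq:grad-error}, the field $\hat g:=g_{\rho^+}\circ(\id+s)$ therefore satisfies
\[
\|\hat g\,\mathbf 1_{(A\cup S)^c}\|\le\sigma^4+4\sigma^4+\sigma^5+2\sigma^4\le8\sigma^4.
\]
The set $A\cup S$ has mass at most $2\sigma^4$, and $\hat g$ has the same distribution under $\rho$ as $g_{\rho^+}$ has under $\rho^+$. With $\gamma=6\sigma^2$ and $E=\{|g_{\rho^+}|>\gamma\}$, we obtain
\[
\rho^+(E)\le2\sigma^4+\frac{64\sigma^8}{\gamma^2}\le4\sigma^4,\qquad
\bigl\|\min\{|g_{\rho^+}|,\gamma\}\bigr\|_{\rho^+}^2\le64\sigma^8+72\sigma^8\le(12\sigma^4)^2.
\]
Because $12D\sigma^2\le1$, Lemma~\ref{lem:relax} applies to $\rho^+$. Thus the relaxation does not increase the energy. If it lowers the energy by at most $\sigma^4$, the algorithm stops, and \eqref{eq:relax} gives
\[
\|g_\nu\|_\nu\le12\sigma^4+5D\sigma^4\le\varepsilon,\qquad\|g_\nu\|_{\infty,\nu}\le6\sigma^2+5D\sigma^4\le\sqrt\varepsilon.
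\]

\emph{Counting.} By \eqref{eq:particle} and \eqref{eq:collective}, at most $4\Gamma\sigma^{-7}$ steps are not followed by a relaxation. Every relaxation that does not end the run lowers the energy by more than $\sigma^4$, so there are at most $\Gamma\sigma^{-4}+1$ relaxations. Each costs at most $D\sigma^{-3}+4$ iterations, including the step before it. This proves \eqref{eq:count}. An iteration uses at most $J=O(\varepsilon^{-1/8})$ products.
\end{proof}

\subsection{Higher-order models and stronger norms}

For models of order $p$, we replace the trust-region steps by the regularization of \cite{Birgin,GJT} in $L^{p+1}$. Let $\rho$ have finite support, and let $\mathcal T$ be the Taylor polynomial of degree $p$ of $s\mapsto\Fcal(R_\rho(s))$ at $s=0$. A \emph{regularized step} is a minimizer of $\mathcal T(s)+3\|s\|_{p+1,\rho}^{p+1}$. It counts as one iteration, and we make no claim about the arithmetic cost of finding it. The next lemma is the usual estimate for such steps.

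\begin{lemma}[Decrease of a regularized step]
\label{lem:reg}
Under Assumption~\ref{ass:smooth}, a regularized step $s$ and $\rho^+=R_\rho(s)$ satisfy
\[
\Fcal(\rho)-\Fcal(\rho^+)\ge\|s\|_{p+1,\rho}^{p+1}\ge(3p+6)^{-q}\|g_{\rho^+}\|_{q,\rho^+}^q.
\]
\end{lemma}

\begin{proof}
Let $a:=\|s\|_{p+1,\rho}$. The difference $s(x)-s(y)$ has norm at most $2a$ in $L^{p+1}(\rho\otimes\rho)$. Taylor's theorem and Jensen's inequality give
\[
|\Fcal(\rho^+)-\mathcal T(s)|\le\frac{1+2^p}{(p+1)!}a^{p+1}\le2a^{p+1},\qquad
\|g_{\rho^+}\circ(\id+s)-\nabla\mathcal T(s)\|_{q,\rho}\le\frac{1+2^p}{p!}a^p\le3a^p,
\]
where $\nabla\mathcal T$ is the gradient in $L^2(\rho)$. Minimality gives $\mathcal T(s)+3a^{p+1}\le\Fcal(\rho)$ and $\|\nabla\mathcal T(s)\|_{q,\rho}=3(p+1)a^p$. Both inequalities follow.
\end{proof}

\begin{theorem}[All orders and norms]
\label{thm:general}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:confine} hold for some $p\ge1$. Let $\rho_0$ be an empirical measure of $N$ particles, $2\le r\le\infty$, and $\varepsilon\in(0,1]$. Set
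\[
m:=\max\{N^{-1},\varepsilon\},\qquad\gamma:=\tfrac12\varepsilon m^{-1/r},\qquad\sigma:=(\gamma/6)^{1/p},\qquad\eta:=\frac{m\gamma^q}{36D}.
\]
Take regularized steps, and follow each step that ends with $\|g_\rho\|_{q,\rho}^q\le\eta$ by a relaxation of order $p$ and radius $\sigma$. Then the energy is nonincreasing, and a measure with $\|g_\nu\|_{r,\nu}\le\varepsilon$ is reached within $O(\Kcal_{p,r})$ iterations. The implied constant depends only on $p$, $c_0$, $C_0$, and $\Gamma$.
\end{theorem}

\begin{proof}
Note that $m^{-1}\gamma^{-q}=2^q\Kcal_{p,r}$. By Lemma~\ref{lem:reg}, only $O(\Gamma/\eta)=O(\Kcal_{p,r})$ steps are not followed by a relaxation.

When a relaxation starts, $E=\{|g_\rho|>\gamma\}$ has mass at most $m/(36D)$. All atoms have mass at least $1/N$, so $\rho(E)=0$ if $m=1/N$. In either case $\rho(E)\le\varepsilon/(36D)$. Hence $3D\rho(E)\le\varepsilon/12\le\sigma^p$, and Lemma~\ref{lem:relax} applies. Furthermore,
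\[
\bigl\|\min\{|g_\rho|,\gamma\}\bigr\|_{r,\rho}\le\gamma^{1-q/r}\eta^{1/r}\le\gamma m^{1/r}=\varepsilon/2.
\]
If $m=1/N$, the tolerance is already met and no sweep is needed. If $m=\varepsilon$, then \eqref{eq:relax} shows that a relaxation which misses the tolerance lowers the energy by more than $\varepsilon/(4D)$. There are then at most $4D\Gamma/m+1$ relaxations, each costing $O(D\gamma^{-q})$ iterations.
\end{proof}

\subsection{A variant that merges atoms}

The factor $\min\{N,\varepsilon^{-1}\}^{1-q/r}$ is caused by light atoms. These can be removed by moving one atom onto another, at an energy cost that is paid from earlier decrease. The rounding rule below is a deterministic form of pivotal sampling \cite{DT}.

\begin{theorem}[Complexity with merging]
\label{thm:merge}
Let Assumption~\ref{ass:smooth} hold, let $\rho_0$ have finite support, and put $\omega:=1+W(0)-\inf W$. For $\varepsilon\in(0,1]$, a method using pushforward updates and derivatives of order at most $p$ finds $\nu$ with $\Fcal(\nu)\le\Fcal(\rho_0)$ and $\|g_\nu\|_\nu\le\varepsilon$ in $O((\Gamma+\omega)\varepsilon^{-q})$ iterations. The implied constant depends only on $p$.
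\end{theorem}

\begin{proof}
\emph{Merging.} If $\rho$ has masses $a$ and $b$ at $x$ and $y$, then
\[
\Fcal\bigl(\rho+t(\delta_x-\delta_y)\bigr)=\Fcal(\rho)+t\bigl(U_\rho(x)-U_\rho(y)\bigr)+t^2\bigl(W(0)-W(x-y)\bigr).
\]
The values $t=b$ and $t=-a$ merge the two atoms. With weights $a/(a+b)$ and $b/(a+b)$, they have mean $0$ and second moment $ab$. The better of the two therefore raises the energy by at most $\omega ab$. Choosing it requires no new values of $V$ or $W$.

Given $w\le1$, merge the two lightest atoms until all masses are at least $w$. Each merger raises the sum of the squared masses by $2ab$. Mergers with $a,b<w$ create atoms of mass below $2w$, so their products $ab$ sum to at most $w$. There is at most one other merger, and it has $ab\le w$. Reaching level $w$ thus costs at most $2\omega w$.

\emph{Stages.} We stop as soon as $\|g_\rho\|_\rho\le\varepsilon$. Let $n:=\lceil\log_2(8\omega/\varepsilon^2)\rceil$ and $w_j:=2^{j-n}$. The bound $\Fcal(R_\rho(s))\le\Fcal(\rho)+\langle g_\rho,s\rangle_\rho+\|s\|_\rho^2$ shows that an initial step $s=-g_{\rho_0}/2$ gains at least $\varepsilon^2/4\ge2\omega w_0$. After it, merge to level $w_0$. In stage $j=0,\dots,n-1$, take regularized steps until they have gained $2\omega w_{j+1}$, and then merge to level $w_{j+1}$. In stage $n$, take regularized steps only. The energy is nonincreasing from stage to stage and never exceeds $\Fcal(\rho_0)$.

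In stage $j$, all atoms have mass at least $w_j$, so $\|g_\rho\|_{q,\rho}^q\ge w_j^{1-q/2}\|g_\rho\|_\rho^q$. By Lemma~\ref{lem:reg}, stage $j<n$ takes $O(1+\omega w_j^{q/2}\varepsilon^{-q})$ iterations, and stage $n$ takes $O(1+\Gamma\varepsilon^{-q})$. Summing the geometric series completes the proof.
\end{proof}

The output of this variant may have few atoms, which makes it unsuitable when a resolved particle configuration is wanted. The next section shows that no method with bounded steps attains its rate.

\section{Lower bounds}
\label{sec:lower}

\subsection{Methods with bounded steps}

For $X\in(\R^d)^N$, let $\rho_X:=N^{-1}\sum_i\delta_{X_i}$.

\begin{definition}[Bounded-step method]
A \emph{bounded-step method} starts from a configuration $X^0$. In iteration $k\ge1$ it selects at most $M_k$ \emph{probes} in $\R^d$, each within distance $\Lambda_k$ of an initial position. Among them is a configuration $X^k$ with $|X^k_i-X^0_i|\le\Lambda_k$ for all $i$. The method then learns the value and all derivatives of $V$ at the probes, and those of $W$ at their differences. Its choices are measurable functions of $X^0$, the previous answers, and a random seed. The finite numbers $M_k$ and $\Lambda_k$ may depend on $N,\varepsilon,p,r$, but not on $d,V,W,X^0$.
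\end{definition}

In a trust-region method whose $L^2$ radius starts at $\Delta_0$ and grows by at most a factor $\gamma_2$ per iteration, step $k$ moves each particle by at most $\sqrt N\gamma_2^k\Delta_0$. The method of \cite{WGDS} is therefore a bounded-step method. On the class of Assumption~\ref{ass:confine}(b) with $C_0=1$, where $\Gamma\le3$ and $D=16$, so are the methods of Theorems~\ref{thm:main} and~\ref{thm:general}. Their steps have pointwise length at most $(3N)^{1/(p+1)}$.

\begin{theorem}[Optimality]
\label{thm:lower}
For each $p\ge1$ there are $c,\varepsilon_0>0$ with the following property. Let $2\le r\le\infty$, $0<\varepsilon\le\varepsilon_0$, and $N\ge2$, and fix a bounded-step method. Then there are a dimension $d$, a configuration $X^0$, and $V,W\in C^\infty(\R^d)$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:confine}(b) with $C_0=1$, such that with probability at least $\frac12$,
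\[
\|g_{\rho_{X^k}}\|_{r,\rho_{X^k}}>\varepsilon\qquad\text{for all }1\le k\le c\,\Kcal_{p,r}.
\]
\end{theorem}

We build on the randomly rotated chains of Carmon, Duchi, Hinder, and Sidford \cite{CDHS}, in which an iteration reveals only one new coordinate. Our link function $\ell$ is a periodic version of theirs. The new ingredient is a relay between light groups of particles and a heavy bulk. A group that reaches the end of its chain exerts a small force on the bulk, but this force exceeds the tolerance. The bulk must then move, and its motion starts the chain of the next group.

\subsection{The hard energy}

\emph{Parameters.} Fix $\tau\in(0,\frac14]$ and define
\[
m:=\frac{\lceil\tau N\rceil}N,\quad n:=\Bigl\lfloor\frac1{2m}\Bigr\rfloor,\quad\gamma:=\tau m^{-1/r},\quad\sigma:=\gamma^{1/p},\quad L:=\Bigl\lceil\frac1{\gamma\sigma}\Bigr\rceil,\quad\beta:=\min\{m,\gamma\}.
\]
Then $\tau\le m\le\frac12$, $m\le2\max\{\tau,1/N\}$, $\tau\le\gamma\le\frac12$, $n\ge1/(4m)$, and $L\ge2$. Divide the particles into $n$ \emph{groups} of mass $m$ and a \emph{bulk} of mass $m_0:=1-nm\ge\frac12$.

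Write points of $\R^d$ as $(t,\xi)\in\R\times\R^{d-1}$, and let $K:=n(L+1)+1$. Orthonormal vectors $e_1,\dots,e_K\in\R^{d-1}$ define coordinates $c_i(\xi):=e_i\cdot\xi$. We also name these coordinates, in the same order,
\[
u_0,\ v_{1,1},\dots,v_{1,L},\ u_1,\ v_{2,1},\dots,v_{2,L},\ u_2,\ \dots,\ v_{n,L},\ u_n,
\]
and we abbreviate $w_j:=v_{j,L}$.

\emph{Building blocks.} Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let $\psi(a):=\Psi(|a|)$ and
\begin{gather*}
\ell(a,b):=4\Psi(a)\bigl(1+\sin\tfrac b4\bigr)-4\Psi(-a)\bigl(1-\sin\tfrac b4\bigr),\\
h(b):=80\,\psi(b)\cos\tfrac b8,\qquad\theta(w):=2\int_0^w\psi(a/\sigma)\bigl(1-\psi(a/4)\bigr)\,da.
\end{gather*}
Call $b\in\R$ \emph{anchored} if its distance to $8\pi\mathbb Z$ is less than $2$. We use three groups of properties.
\begin{itemize}
\item \textbf{Link.} We have $\ell=0$ for $|a|\le\frac12$. Everywhere, $|\ell|\le8$, $\partial_a\ell\ge0$, and $\partial_b\ell=\psi(a)\cos(b/4)$.
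\item \textbf{Anchor.} We have $h=0$ on $[-\frac12,\frac12]$. If $b$ is not anchored, then $|h'(b)|\ge10\sin\frac14>2$.
\item \textbf{Ramp.} We have $\theta=0$ on $[-\frac\sigma2,\frac\sigma2]$ and $\theta'(w)=2$ for $\sigma\le|w|\le2$. Everywhere, $|\theta|\le8$ and $\theta'\ge0$.
\end{itemize}

\emph{Potential and kernel.} For $1\le j\le n$, define the following functions of $\xi$:
\begin{align*}
V_0&:=m\,\ell(1,u_0)+\sum_{i=1}^n\bigl[m\,\ell(w_i,u_i)+\beta\sigma\,h(v_{i,1}/\sigma)\bigr],\\
V_j&:=\gamma\sigma\,\ell(u_{j-1},v_{j,1}/\sigma)+\gamma\sigma\sum_{i=1}^{L-1}\ell(v_{j,i}/\sigma,v_{j,i+1}/\sigma)+\gamma\,\theta(w_j)+h(u_j),\\
W_j&:=\gamma\sigma\,\ell(-u_{j-1},v_{j,1}/\sigma)+\ell(w_j,-u_j).
\end{align*}
Given $\Lambda\ge1$, let $\chi(t):=1-\psi(t/(4\Lambda))$. This cutoff equals $1$ for $|t|\le2\Lambda$ and $0$ for $|t|\ge4\Lambda$. Put $t_0:=0$ and $t_j:=10\Lambda(n+j)$ for $1\le j\le n$, and set
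\[
V(t,\xi):=\sum_{j=0}^n\chi(t-t_j)V_j(\xi),\qquad
W(t,\xi):=\sum_{j=1}^n\bigl[\chi(t-t_j)W_j(\xi)+\chi(t+t_j)W_j(-\xi)\bigr].
\]
The kernel $W$ is even. In $X^0$, the bulk is at the origin and group $j$ is at $(t_j,0)$.

\begin{lemma}[Regularity]
\label{lem:regular}
The functions $V$ and $W$ and their derivatives up to order $p+1$ are bounded by a constant $C_p\ge1$ that depends only on $p$.
\end{lemma}

\begin{proof}
The cutoffs in each sum have disjoint supports and uniformly bounded derivatives, so it suffices to treat one function $f$ among the $V_j$ and $W_j$. Since $n\beta\le nm\le\frac12$ and $L\gamma\sigma\le2$, the function $f$ is bounded by an absolute constant.

Let $2\le k\le p+1$. We have $\beta\sigma^{1-k}\le\gamma\sigma^{1-k}\le1$, so the partial derivatives of order $k$ of each summand of $f$ are bounded in terms of $p$. A summand involves at most two coordinates, and a coordinate occurs in at most two summands. Hence $|\nabla^kf[z]^k|\le C\sum_i|c_i(z)|^k\le C|z|^k$ with $C$ depending only on $p$, and polarization bounds the operator norm. Finally, the bounds on $f$ and $\nabla^2f$ give a bound on $\nabla f$.
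\end{proof}

\begin{lemma}[The relay]
\label{lem:relay}
Suppose that $|X_i-X_i^0|\le\Lambda$ for all $i$ and that $\|g_{\rho_X}\|_{r,\rho_X}\le\tau/100$. Then some particle has $|u_n|\ge2$.
\end{lemma}

\begin{proof}
The spacing of the $t_j$ ensures that the only interactions are between the bulk and the groups, and that the relevant cutoffs equal $1$. Identify a particle with its $\xi$-component. For $x$ in group $j$ and $y$ in the bulk, the $\xi$-components of the gradient are
\[
g(x)=\nabla V_j(x)+m_0\avg_y\nabla W_j(x-y),\qquad
g(y)=\nabla V_0(y)-m\sum_{j=1}^n\avg_x\nabla W_j(x-y),
\]
where $\avg_y$ averages over the bulk and $\avg_x$ averages over group $j$.

\emph{Calm particles.} Call a bulk particle \emph{calm} if $|g|<\tau/10$, and a group particle calm if $|g|<\gamma/10$. For $r<\infty$, Markov's inequality bounds the mass of $\{|g|\ge\tau/10\}$ by $10^{-r}$ and that of $\{|g|\ge\gamma/10\}$ by $10^{-r}m$. For $r=\infty$, all particles are calm. Thus at least $49/50$ of the bulk and of each group is calm.

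\emph{Anchoring.} Let $y$ be in the bulk. If $v_{j,1}(y)/\sigma$ is not anchored, the $v_{j,1}$-component of $g(y)$ has modulus at least $2\beta-m\gamma\ge\beta\ge\tau$. Let $x$ be in group $j$. If $u_j(x)$ is not anchored, the $u_j$-component of $g(x)$ has modulus at least $2-1=1$. For calm particles, $v_{j,1}(y)/\sigma$ and $u_j(x)$ are therefore anchored.

\emph{A transfer inequality.} Let $a\in\R$, $|b|<2$, and $\kappa\in[\frac12,1]$. Let $(a',b')$ be a random pair such that, with probability at least $49/50$, $|a'|\ge2$ and $b'$ is anchored. Then
\begin{equation}
\label{eq:transfer}
\psi(a)\cos\tfrac b4+\kappa\,\mathbb E\bigl[\psi(a'-a)\cos\tfrac{b-b'}4\bigr]\ge\tfrac15.
\end{equation}
Indeed, on that event both cosines exceed $\cos1>\frac12$. If $|a|\ge1$, the left side is at least $\frac12-\frac1{50}$. If $|a|<1$, then $\psi(a'-a)=1$ on the event, and the left side is at least $\frac12(\frac{49}{100}-\frac1{50})$.

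We now prove by induction on $j$ that every calm bulk particle has $|u_j|\ge2$. If $|u_0(y)|<2$, the $u_0$-component of $g(y)$ is at least $m/2\ge\tau/2$, because the contribution of $W_1$ is nonnegative. This settles $j=0$. Assume the claim for $j-1$.

\emph{From the bulk to group $j$.} Let $x$ be a calm particle of group $j$, and suppose that $|v_{j,1}(x)|<2\sigma$. After a nonnegative term containing $\partial_a\ell$ is dropped, the $v_{j,1}$-component of $g(x)$ is $\gamma$ times the left side of \eqref{eq:transfer}, with
\[
\kappa=m_0,\qquad(a,b)=\bigl(u_{j-1}(x),v_{j,1}(x)/\sigma\bigr),\qquad(a',b')=\bigl(u_{j-1}(y),v_{j,1}(y)/\sigma\bigr),
\]
and $y$ uniform in the bulk. The component is then at least $\gamma/5$, contrary to calmness. Hence $|v_{j,1}(x)|\ge2\sigma$.

\emph{Along the chain.} If $|v_{j,i}(x)|\ge2\sigma>|v_{j,i+1}(x)|$, the link between these coordinates contributes at least $\gamma/2$ to the $v_{j,i+1}$-component of $g(x)$. All other contributions come from $\partial_a\ell$ or $\theta'$ and are nonnegative. Calmness excludes this, so $|w_j(x)|\ge2\sigma$ by induction on $i$. If moreover $|w_j(x)|<2$, the ramp contributes $2\gamma$ to the $w_j$-component, the last link contributes at least $-\gamma$, and $W_j$ contributes a nonnegative amount. This is also excluded, so $|w_j(x)|\ge2$.

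\emph{From group $j$ to the bulk.} Let $y$ be a calm bulk particle, and suppose that $|u_j(y)|<2$. For $j<n$, the contribution of $W_{j+1}$ to the $u_j$-component of $g(y)$ is nonnegative. The rest of this component is $m$ times the left side of \eqref{eq:transfer}, with
\[
\kappa=1,\qquad(a,b)=\bigl(w_j(y),u_j(y)\bigr),\qquad(a',b')=\bigl(w_j(x),u_j(x)\bigr),
\]
and $x$ uniform in group $j$. The component is then at least $m/5\ge\tau/5$, contrary to calmness. This completes the induction, and the case $j=n$ proves the lemma.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\varepsilon_0:=1/(400C_p)$ and $\tau:=100C_p\varepsilon$. This fixes $K$. Let $M:=\max_{k\le K}M_k$ and $\Lambda:=\max\{1,\Lambda_1,\dots,\Lambda_K\}$. By Lemma~\ref{lem:regular}, the pair $V/C_p$, $W/C_p$ satisfies the assumptions of the theorem. By Lemma~\ref{lem:relay}, a configuration $X^k$ with $k\le K$ can meet the tolerance for this pair only if some particle has $|c_K|\ge2$.

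\emph{Truncation.} Form $V^{[k]}$ and $W^{[k]}$ by deleting all summands that involve some $c_i$ with $i>k$. These functions depend only on $e_1,\dots,e_k$. A deleted summand is either a link from $c_{i-1}$ to $c_i$, or an anchor or ramp in $c_i$, where $i>k$. All deleted summands therefore vanish near any point at which $|c_i|<\sigma/2$ for every $i\ge k$.

\emph{Random rotation.} Choose $(e_1,\dots,e_K)$ uniformly among orthonormal frames. Simulate the method, answering iteration $k$ with $V^{[k]}/C_p$ and $W^{[k]}/C_p$. A probe $(t,\xi)$ of iteration $k$ has $|\xi|\le\Lambda$ and is determined by the seed and by $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension $d-k$. Chebyshev's inequality gives
\[
\mathbb P\bigl(|c_i(\xi)|\ge\sigma/4\bigr)\le\frac{16\Lambda^2}{\sigma^2(d-K)}.
\]
Take $d\ge K+32MK^2\Lambda^2/\sigma^2$. By a union bound, with probability at least $\frac12$, every probe of every iteration $k\le K$ has $|c_i|<\sigma/4$ for all $i\ge k$.

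On this event, differences of probes have $|c_i|<\sigma/2$ for $i\ge k$. The simulated answers are then the true ones, and by induction the simulated run is the true run. In it, $|c_K|<2$ at all particles of $X^1,\dots,X^K$. By Fubini's theorem, there is a fixed frame for which this happens with probability at least $\frac12$ over the seed. Finally,
\[
K\ge nL\ge\frac{\gamma^{-q}}{4m}=\tfrac14\tau^{-q}m^{q/r-1}\ge c\,\Kcal_{p,r},
\]
because $q\le2\le r$ and $m\le200C_p\max\{\varepsilon,1/N\}$.
\end{proof}

\begin{remark}[Smoothness alone is not enough]
\label{rem:needed}
For no $p$ does a bounded-step method have an $o(\varepsilon^{-2})$ bound that holds uniformly under Assumption~\ref{ass:smooth} and a bound on $\Gamma$ alone. To see this, take $W=0$, $\Lambda\ge N$, and $V=\chi(t-10\Lambda)f(\xi)$, where
\[
f:=8N+\ell(1,c_1)+\sum_{i<N}\ell(c_i,c_{i+1})\in[0,16N].
\]
Start one particle at $(10\Lambda,0)$ and the others at the origin. Then $\Gamma\le16$. Since $|\nabla f|=O(\sqrt N)$, the derivatives of $V$ of orders $2,\dots,p+1$ are bounded in terms of $p$. If $|c_N|<2$, the derivative of $f$ in the first coordinate with $|c_i|<2$ is at least $\frac12$. By the rotation argument above, with probability at least $\frac12$ the gradient norm is at least $1/(2\sqrt N)$ for $N$ iterations. Rescale $V$ by a constant and let $N$ be a small multiple of $\varepsilon^{-2}$.
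\end{remark}

\section{Conclusions and future directions}
\label{sec:discussion}

For coercive or bounded potential--interaction energies with Lipschitz Hessians, the $N$-independent bound of \cite{WGDS} improves from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-7/4})$. The number of Hessian-vector products also falls below $\varepsilon^{-2}$. Among bounded-step methods, \eqref{eq:rate} is the exact dimension-free order of complexity for every smoothness order, every $L^r$ stopping criterion with $r\ge2$, and every $N\ge2$.

Three questions are left open. Our hard energies are bounded and high-dimensional, so a better exponent may be possible in the plane, or for positive-definite kernels. We do not know whether the exponent $15/8$ for Hessian-vector products is optimal. Finally, Algorithm~\ref{alg:main} sets its radii from the tolerance and the problem constants, and it has not been tested numerically. A version that adapts both radii by a ratio test would be the natural candidate for computation.

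\appendix

\section{The Steihaug--Toint subsolver with averaging}
\label{app:cg}

Let $H$ be a bounded self-adjoint operator on a Hilbert space, and let $\phi(z):=\langle b,z\rangle+\frac12\langle z,Hz\rangle$. Fix $\Delta>0$ and $J\ge1$. We run the truncated conjugate-gradient method \cite{Steihaug} and change only its output at the iteration limit. Starting from $z_0=0$, $b_0=b$, and $v_0=-b$, do the following for $j=0,\dots,J-1$.
\begin{enumerate}
\item If $b_j=0$, return $z_j$. Otherwise put $\lambda_j:=\langle v_j,Hv_j\rangle$ and, when $\lambda_j>0$, $\alpha_j:=\|b_j\|^2/\lambda_j$.
\item If $\lambda_j\le0$ or $\|z_j+\alpha_jv_j\|\ge\Delta$, return the point $z_j+tv_j$ with $t>0$ and norm $\Delta$.
\item Set $z_{j+1}:=z_j+\alpha_jv_j$, $b_{j+1}:=b_j+\alpha_jHv_j$, and $v_{j+1}:=-b_{j+1}+\|b_{j+1}\|^2\|b_j\|^{-2}v_j$.
\end{enumerate}
If the loop is completed, return the convex combination $\bar z$ of $z_0,\dots,z_{J-1}$ with weights proportional to $\|b_j\|^{-2}$. This average is the minimal residual smoothing described in \cite{ZW}. For semidefinite operators, the rate $J^{-2}$ below is classical \cite{Nem}.

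\begin{proposition}[Boundary step or small residual]
\label{prop:cg}
The subsolver uses at most $J$ products with $H$. Its output $z$ satisfies $\|z\|\le\Delta$ and $\phi(z)\le0$. If $\|z\|<\Delta$, then $\|b+Hz\|\le\|H\|\Delta/J^2$.
\end{proposition}

\begin{proof}
We use the standard conjugate-gradient identities \cite{HS}, which hold as long as the $\lambda_j$ encountered are nonzero. The residuals $b_j=b+Hz_j$ are mutually orthogonal, and the directions $v_j$ are mutually $H$-conjugate. Moreover, $\langle b_j,v_j\rangle=-\|b_j\|^2$, and $b_j=\pi_j(H)b$ for a polynomial $\pi_j$ of degree $j$ with $\pi_j(0)=1$.

Since $\phi(z_j+tv_j)-\phi(z_j)=-t\|b_j\|^2+\frac12t^2\lambda_j$, the model decreases along every segment that is traversed. This proves the claims for a return in step 1 or 2.

Suppose that the loop is completed. Then $\|z_j\|<\Delta$ for $j\le J$, and $\lambda_j>0$ for $j<J$. The space $\mathcal S:=\operatorname{span}\{b,\dots,H^{J-1}b\}$ is spanned both by $b_0,\dots,b_{J-1}$ and by $v_0,\dots,v_{J-1}$. By conjugacy, the compression $\widehat H$ of $H$ to $\mathcal S$ is positive definite. Thus $\phi$ is convex on $\mathcal S$, which gives $\phi(\bar z)\le0$. Also $\|\bar z\|<\Delta$. Since $b_J\perp\mathcal S$, we have $b=-\widehat Hz_J$.

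By orthogonality, $b+H\bar z$ has the least norm among affine combinations of $b_0,\dots,b_{J-1}$. These combinations are the vectors $\pi(H)b=\pi(\widehat H)b$ with $\deg\pi\le J-1$ and $\pi(0)=1$. Take the Fej\'er polynomial, defined by
\[
\pi\bigl(\|H\|\sin^2\vartheta\bigr)=\Bigl(\frac{\sin J\vartheta}{J\sin\vartheta}\Bigr)^2.
\]
It has degree $J-1$, and it satisfies $\pi(0)=1$ and $0\le t\pi(t)\le\|H\|/J^2$ on $[0,\|H\|]$. Therefore
\[
\|b+H\bar z\|\le\|\pi(\widehat H)\widehat Hz_J\|\le\|H\|\Delta/J^2.\qedhere
\]
\end{proof}

\end{document}
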